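# When Does a Continuously Articulated Image Library Determine Its Parts?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study image libraries formed by adding several parts, each of which moves real-analytically through a continuum of poses. The parts may overlap in every pixel, and their number may exceed the number of pixels by any amount. For parts that trace non-planar simple closed curves we prove two uniqueness theorems with no genericity assumption. If the tangent directions of different parts lie on different analytic curves, then the convex hull of the library determines the parts, up to translation, among factorizations with no more curves. If the poses are independent with positive analytic densities, then the distribution of the images determines the parts without that condition, even under unknown Gaussian noise. For parts with any number of degrees of freedom we give two explicit geometric conditions, which hold on an open dense set of immersions of codimension at least two. Under these conditions and the same sampling, every decomposition of the image into independent random vectors, of whatever kind, merely groups the true parts and divides the noise.

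## 1 Introduction

Lee and Seung [16] proposed that non-negative matrix factorization (NMF) can discover the parts of an articulated object from its images. Donoho and Stodden [5] asked when this is true. They studied libraries in which each part has finitely many poses, all combinations of poses occur, and each pose is signalled by a pixel of its own. That last condition, separability, and its relaxations underlie much of the later theory [1], [7].

Real limbs move continuously. There are then infinitely many generators and finitely many pixels, so neither separability nor linear independence can hold. This raises two questions:

- Is the factorial structure of the library enough, on its own, to determine the parts?

- Do the parts belong to the data, or could a different kind of model find different ones?

We answer the first question for parts with one degree of freedom. Theorem 1 uses only the convex hull of the data and allows arbitrary dependence between poses. It covers every family of non-planar analytic curves whose direction curves, defined in Section 3, are distinct. Theorem 2 assumes independent poses with positive analytic densities. It covers *every* family of non-planar analytic simple closed curves, including symmetric and repeated parts. In both theorems three pixels suffice for any number of parts.

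Theorem 3 addresses the second question, for independent analytic parts of any dimension obeying two geometric conditions. It lists all ways of writing the random image as a sum of independent random vectors, and assumes nothing about those vectors. The key fact is that the zero set of the Laplace transform of each part is irreducible up to complex conjugation.

The closest earlier result is that of Lachapelle et al. [15] on additive decoders. It allows less smoothness and more general sets of poses than we do. It requires an injective decoder with linearly independent first and second derivatives, and so at least $2P$ pixels for $P$ curves. In linear independent components analysis (ICA) the sources may outnumber the pixels [13], [6], [25], but each moves on a straight line. Nonlinear ICA is not identifiable in general [12], and the recent positive result for analytic maps [20] assumes that the mixing is a diffeomorphism.

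Theorem 3 belongs to the arithmetic of probability laws [18]. Irreducibility of Fourier–Laplace transforms is known to give uniqueness in phase retrieval [23], and Bianchi [2] asked for geometric conditions implying it for convex bodies. We obtain such conditions for measures on manifolds; his question is not settled here.

We borrow three ideas. Applying the converse of Abel's theorem to sums of curves goes back to Lie's work on translation surfaces; see [19]. Studying the zeros of a transform through asymptotics along real directions follows Kobayashi [14]. Triangular faces are a classical tool for indecomposability of polytopes [24] and irreducibility of polynomials [8].

All our results concern exact identifiability in an additive model. We do not treat occlusion, running time or sample size.

## 2 Factorization with Continuous Articulation

An image with $p$ pixels is a point of $\mathbf R^p$. A **part** is a real-analytic map $\psi:\Theta\to\mathbf R^p$ on a compact manifold $\Theta$ of poses. The library generated by $P$ parts consists of the images

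$$\mathbf x=\sum_{q=1}^P\psi_q(\theta_q). \tag{1}$$

The analogue of NMF seeks non-negative parts $\phi_j$ such that each image has a representation

$$\mathbf x=\sum_j\int\phi_j\,d\alpha_j , \tag{2}$$

where the coefficients $\alpha_j$ are probability measures depending on $\mathbf x$. Their normalization is the convex form of the exclusion principle in [5]: a part takes one pose at a time.

Write $\operatorname{conv}\psi$ for the convex hull of the image of $\psi$. The library has convex hull $K=\sum_q\operatorname{conv}\psi_q$, and (2) says that $K\subset\sum_j\operatorname{conv}\phi_j$. We call the factorization **tight** if equality holds. In any class of factorizations containing the true one, the tight ones are exactly those minimizing the mean width of $\sum_j\operatorname{conv}\phi_j$. This criterion is in the spirit of minimum-volume methods [4].

**Definition.** *A* **curve** *is a real-analytic map $\gamma$ from a circle or compact interval to $\mathbf R^p$, with $\gamma'\ne0$ everywhere. A* **loop** *is an injective curve defined on a circle. A curve is* **twisted** *if it lies in no affine two-dimensional plane.*

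Analyticity is natural in imaging. If a bounded shape moves rigidly and is blurred by a Gaussian, every pixel value is an analytic function of the pose.

## 3 Geometric Interpretation

We work in the dual domain. The product $\xi\cdot x$ is bilinear, also for complex vectors.

A direction $\xi$ defines the height function $\xi\cdot\psi$ on $\Theta$. Its maximum $h(\xi)$ is the support function of $\operatorname{conv}\psi$, and support functions add under sums of sets. The critical points of the height function are **critical poses**, and their images are **critical images**. We call $\xi$ a **Morse direction** if all critical poses are non-degenerate. By Sard's theorem almost every direction is Morse. A maximum or minimum is **simple** if it is attained at one pose only, and that pose is a non-degenerate critical pose.

For a curve $\gamma$, a non-degenerate critical pose moves analytically with $\xi$. Write it as $s(\xi)$, and call $x(\xi)=\gamma(s(\xi))$ a **branch**. Differentiating $\xi\cdot\gamma'(s(\xi))=0$ gives

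$$\nabla s=-\frac{\gamma'(s)}{\xi\cdot\gamma''(s)},\qquad \nabla\big(\xi\cdot x(\xi)\big)=x(\xi),\qquad Dx=-\frac{\gamma'(s)\gamma'(s)^T}{\xi\cdot\gamma''(s)}. \tag{3}$$

Let $\tau(s)\in\mathbf{CP}^{p-1}$ be the direction of $\gamma'(s)$. The complexified germ of $\tau$ at $s(\xi)$ is a smooth curve transverse to the hyperplane $\{v:\xi\cdot v=0\}$. We call this germ the **carrier** of the branch.

**Definition.** *If $\gamma$ is not straight, its* **direction curve** *is the full analytic continuation of the image of $\tau$, as a complex curve in $\mathbf{CP}^{p-1}$.*

Two direction curves with a common germ are equal. A direction curve with a germ on an irreducible algebraic curve is that algebraic curve. The direction curve of a twisted curve is not a line.

We use the following classical result [9], [22, Chapter 4].

**Lemma 1 (converse of Abel's theorem).** *Let $p\ge3$. Let $C_1,\dots,C_k$ be germs of smooth complex curves in $\mathbf{CP}^{p-1}$ meeting a hyperplane $H_0$ transversally at distinct points. For hyperplanes $H$ near $H_0$ put $\pi_i(H)=H\cap C_i$. Suppose holomorphic one-forms $\omega_i\not\equiv0$ on $C_i$ satisfy $\sum_i\pi_i^*\omega_i=0$. Then the $C_i$ lie on an algebraic curve of degree $k$, and the $\omega_i$ are restrictions of a single rational one-form on that curve.*

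By Bézout's theorem, an irreducible component of degree $e$ contains at most $e$ of the germs. Since the degrees sum to $k$, it contains exactly $e$.

Now suppose that branches $x_i$ of curves $\gamma_i$ satisfy

$$\sum_i c_ix_i(\xi)=\text{constant} \tag{4}$$

on an open set, with real constants $c_i$. By analyticity we may shrink the set so that any two branches have tangents that are always parallel or never parallel. In the first case they have the same carrier.

For each carrier $C$ let $\omega_C=\sum c_i\,d\gamma_i$, summed over the branches it carries. This is a vector-valued one-form on $C$. We say that $C$ **cancels** if $\omega_C\equiv0$, which means that its share of the sum (4) is constant.

**Lemma 2.** *If some carrier in (4) does not cancel, then at least four do not. Lemma 1 applies to the non-cancelling carriers with the forms $u\cdot\omega_C$, for generic $u\in\mathbf R^p$.*

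**Proof.** Differentiating (4) gives $\sum_C\pi_C^*\omega_C=0$, first for real and then for complex $\xi$. This proves the second claim. By (3), the same identity reads $\sum_C\kappa_Cv_Cv_C^T=0$, where $v_C$ is the common tangent and $\kappa_C\not\equiv0$ if $C$ does not cancel. For at most three pairwise non-parallel vectors $v$, the matrices $vv^T$ are linearly independent. QED

Critical images also govern the distribution of a part. Let $\Theta$ have dimension $d$ and no boundary, and let $\theta$ have a positive analytic density $\rho$. The Laplace transform $L(\zeta)=\mathbf E\,e^{\zeta\cdot\psi(\theta)}$ is entire on $\mathbf C^p$. For a Morse direction $\xi$, let $\theta_k$ be the critical poses, $x_k$ their images and $B_k$ the Hessians of the height function. Stationary phase [10, Section 7.7] gives, as $\lambda\to+\infty$,

$$\lambda^{d/2}L(i\lambda\xi+w)=\sum_k a_k\,e^{i\lambda\xi\cdot x_k}e^{w\cdot x_k}+O(1/\lambda),\qquad a_k=\frac{(2\pi)^{d/2}\rho(\theta_k)}{|\det B_k|^{1/2}}\,e^{i\pi\operatorname{sgn}(B_k)/4}. \tag{5}$$

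The error is uniform for bounded $w\in\mathbf C^p$ and for $\xi$ in compact sets of Morse directions. At high frequency, then, a continuous part looks like a part with finitely many poses.

## 4 Examples of Non-Uniqueness

A constant image can always be moved from one part to another. There are also less obvious ambiguities, which explain the hypotheses below.

*Equal direction curves.* For any loop $\gamma$, the pairs $(\gamma,3\gamma)$ and $(2\gamma,2\gamma)$ generate libraries with the same convex hull.

*Periodic arcs.* Consider the helices $(\cos s,\sin s,s)$ and $(2\cos s,2\sin s,s)$. Two turns of either equal one turn plus the set $\{0,(0,0,2\pi)\}$. So two turns of the first and one of the second generate the same library as one turn of the first and two of the second. Under uniform sampling even the distributions agree. For arcs, the range of motion need not be determined.

*A spurious independent component.* Let $j$ be the first positive zero of the Bessel function $J_0$. Let $\varphi$ be the probability density proportional to $J_0(j|x|)$ on the unit disc and zero outside. By Green's formula, $(1+j^{-2}\Delta)\varphi$ is the uniform law $\mu$ on the unit circle. If $g$ is the standard Gaussian density in the plane, then

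$$\mu*g=\varphi*\Big[\big(1+j^{-2}(|x|^2-2)\big)g\Big].$$

The bracket is a probability density because $j^2>2$. A noisy circle therefore has an independent component that fills a disc.

## 5 Uniqueness for Analytic Factorial Articulation Families

**Definition.** An **Analytic Factorial Articulation Family** is a library obeying the following rules.

**[A1]** *Generative Model.* Each image has the form (1), with real-analytic parts.

**[A2]** *Complete Factorial Sampling.* Every combination of poses occurs.

The first theorem needs nothing more about the sampling. In particular it applies to the support of any joint distribution of poses with full support.

**Theorem 1.** *Let $\gamma_1,\dots,\gamma_P$ be twisted curves with distinct direction curves. Let $\eta_1,\dots,\eta_{P'}$ be any curves with $P'\le P$ and*

$$\sum_j\operatorname{conv}\eta_j=\sum_q\operatorname{conv}\gamma_q.$$

*Then $P'=P$ and, after relabelling, $\eta_q$ shares an arc with a translate $\gamma_q+c_q$. If all the curves are loops, then $\eta_q=\gamma_q+c_q$ as sets, and $\sum_qc_q=0$.*

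Non-negativity now has a precise role. Let $b_q$ be the pixelwise minimum of $\gamma_q$. Then $b=\sum_qb_q$ is the pixelwise minimum of the library, the analogue of the torso in the Swimmer data of [5]. Since $\gamma_q+c_q\ge0$ exactly when $b_q+c_q\ge0$, we obtain:

**Corollary.** *Let $\gamma_1,\dots,\gamma_P$ be non-negative twisted loops with distinct direction curves. Up to order and parametrization, the tight factorizations by at most $P$ non-negative loops are exactly $\phi_q=\gamma_q-b_q+b_q'$, where $b'_q\ge0$ and $\sum_qb'_q=b$. If every pixel vanishes in some image, the factorization is unique.*

For the other two theorems we specify how often each image occurs.

**[A3]** *Independent Sampling.* The pose manifolds have no boundary, and the poses are independent with positive analytic densities. We observe the law of

$$X=\sum_{q=1}^P\psi_q(\theta_q)+N,$$

where $N$ is an independent Gaussian vector with unknown mean and covariance, possibly degenerate.

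Uniform densities with $N=0$ are the continuous counterpart of listing each combination once.

**Theorem 2.** *Let $X$ obey* **[A3]** *with twisted loops $\gamma_1,\dots,\gamma_P$ as parts. Suppose its law has a second such representation, with any loops $\eta_1,\dots,\eta_{P'}$, poses $\theta_j'$ and noise $N'$. Then $P'=P$ and the noise covariances agree. After relabelling, $\eta_q(\theta'_q)$ has the law of a translate of $\gamma_q(\theta_q)$.*

To remove all restrictions on the competing model, we impose two conditions on a part $\psi$ of any dimension. They involve neither its density nor the other parts.

**[C1]** *General Position.* Some Morse direction has at least three critical poses, and its critical images are distinct, with no three collinear and no four coplanar.

**[C2]** *Asymmetry.* There are a pose $\theta_0$ and a two-dimensional subspace $\Pi\subset\mathbf R^p$ with these properties. The pose $\theta_0$ is critical for every direction in $\Pi$, and is the simple maximum for at least one. Every non-zero direction in $\Pi$ has a simple maximum or a simple minimum.

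**Theorem 3.** *Let $X$ obey* **[A3]**, *and let each part obey* **[C1]** *and* **[C2]**.

*(a) The Laplace transform of each part vanishes, with multiplicity one, exactly on a set $V\cup\overline V$, where $V$ is an irreducible analytic hypersurface.*

*(b) Suppose $X$ has the law of $Y+Z$, where $Y$ and $Z$ are any independent random vectors. Then for some $S\subset\{1,\dots,P\}$,*

$$Y\overset{d}{=}\sum_{q\in S}\psi_q(\theta_q)+N_1,\qquad Z\overset{d}{=}\sum_{q\notin S}\psi_q(\theta_q)+N_2,$$

*where $N_1,N_2$ are Gaussian, possibly degenerate, and independent of the poses.*

Section 9 gives examples and shows that the two conditions are typical.

## 6 Proof of Theorem 1

Near a Morse direction for which no endpoint is critical, the support function of a curve is a maximum of finitely many analytic functions. Hence there is an open dense cone $\mathcal O$ of directions near each of which every curve under consideration is in one of two states. It is **idle** if the gradient of its support function is an endpoint, and **active** if that gradient is a branch. A curve idle throughout $\mathcal O$ lies in the segment between its endpoints. So each $\gamma_q$ is active somewhere.

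Differentiating the equality of support functions gives a relation (4), with coefficients $\pm1$ and one branch from each active curve. Let $\Gamma_q$ be the direction curve of $\gamma_q$.

*Step 1: matching direction curves.* Choose a direction at which $\gamma_q$ is active. If its carrier cancels, another curve has the same carrier. That curve must be some $\eta_j$, because the $\Gamma_q$ are distinct.

If the carrier does not cancel, Lemma 2 shows that $\Gamma_q$ is algebraic, of some degree $e\ge2$, and contains exactly $e$ non-cancelling carriers. Only one of these comes from a true part.

In both cases some $\eta_j$ has direction curve $\Gamma_q$. Thus $P'=P$, and we may label so that $\gamma_q$ and $\eta_q$ are the only curves with direction curve $\Gamma_q$.

*Step 2: reduction to a conic.* Fix $q$ and drop the index. Suppose that $\eta$ shares no arc with a translate of $\gamma$. Then no carrier on $\Gamma$ cancels. Whenever one of the two curves is active, Lemma 2 shows that $\Gamma$ is algebraic and contains $\deg\Gamma\ge2$ carriers. At most two are available. Hence $\Gamma$ is a conic, and for a dense cone of directions:

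$$\text{either both curves are idle, or both are active with non-parallel tangents.} \tag{6}$$

*Step 3: excluding the conic.* After translation, both curves lie in the real three-dimensional space spanned by their tangents, and we work in that space. Their velocities lie on a non-degenerate quadratic cone. Each velocity stays in one half of the cone, so some linear functional is strictly monotone along each curve. Both are therefore defined on intervals.

Let $\gamma$ start at $s=0$. Choose coordinates in which the cone is $z_1z_3=z_2^2$, the velocity $\gamma'$ lies in the half $z_1,z_3\ge0$, and

$$\gamma'(s)=r(s)\,\big(1,u(s),u(s)^2\big),\qquad r>0,\quad u(0)=0,\qquad 0\le s\le\epsilon .$$

Decreasing $\epsilon$ and changing the sign of $z_2$ if needed, we may take $u$ strictly increasing. Put $\xi(\alpha,\beta)=(-\alpha\beta,\ \alpha+\beta,\ -1)$, so that

$$\xi(\alpha,\beta)\cdot(1,u,u^2)=-(u-\alpha)(u-\beta).$$

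For $\alpha>\beta$, the pair $(\alpha,\beta)$ gives local coordinates on directions.

The height $\xi(0,0)\cdot\gamma$ strictly decreases along the whole curve. So for small $\alpha,\beta$ every maximizer lies in $[0,\epsilon)$. If $\beta<0$, the derivative of the height there has the sign of $\alpha-u(s)$. Thus $\gamma$ is idle for $\beta<\alpha<0$, and active with tangent $(1,\alpha,\alpha^2)$ for $\beta<0<\alpha$.

Fix a small $\beta<0$, and approach $\xi(0,\beta)$ from both sides through directions obeying (6). From the side $\alpha<0$, we find that $\xi(0,\beta)\cdot\eta$ is maximal at an endpoint. From the side $\alpha>0$, we find by compactness that it is also maximal at a pose $s_\beta$ with tangent parallel to $(1,\beta,\beta^2)$.

The poses $s_\beta$ are distinct, and infinitely many correspond to the same endpoint. Translate $\eta$ so that this endpoint is the origin, and write $\eta=(y_1,y_2,y_3)$. Then $y_3=\beta y_2$ at those poses. The analytic function $y_1'y_3-y_2'y_2$ has infinitely many zeros on a compact interval, so it vanishes identically.

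Where $y_1'\neq0$, put $m=y_2'/y_1'$. We have $y_3=my_2$, while the equation of the cone gives $y_3'=my_2'$. Hence $m'y_2=0$. This forces $m$ to be constant, so $\eta$ is straight, a contradiction.

Finally, two loops sharing an arc coincide, because their intersection is an infinite analytic subset of each. Equality of the hulls then gives $\sum c_q=0$. QED

## 7 Proof of Theorem 2

We need two facts about loops. A **chord** is the difference of two distinct branches of the same loop.

**Lemma 3.** *Let $x_1,x_2$ be branches of a twisted loop $\gamma$, with non-parallel tangents. Suppose that a chord $y_1-y_2$ of a loop $\eta$ is parallel to $x_1-x_2$ on a connected open set of directions. Then, after possibly exchanging $y_1$ and $y_2$, we have $y_i=tx_i+c$ for constants $t\ne0$ and $c$. Moreover $\eta=t\gamma+c$ as sets.*

**Proof.** Write $y_1-y_2=t(\xi)(x_1-x_2)$ and $\ell=\xi\cdot(x_1-x_2)$. By (3), $\nabla(t\ell)=t\nabla\ell$, so $\ell\,\nabla t=0$. Since $\nabla\ell\ne0$, the function $t$ is constant. Thus $tx_1-tx_2-y_1+y_2=0$ is a relation (4).

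Suppose some carrier does not cancel. By Lemma 2 the four carriers are distinct, and there is a rational form $\omega$ on the direction curve of $\gamma$ with the following property. Its pullback $\tau^*\omega$ equals $t\,u\cdot d\gamma\not\equiv0$ near the first pose, and $-t\,u\cdot d\gamma$ near the second. Analytic continuation along the loop makes this impossible.

So all carriers cancel. Those of $x_1$ and $x_2$ are distinct, so each carries one of $y_1,y_2$. This gives the stated formula, with $t$ replaced by $-t$ if the labels are exchanged. The loops $\eta$ and $t\gamma+c$ then share an arc, and hence coincide. QED

**Lemma 4.** *A twisted loop $\gamma$ has a direction $\xi$ with three critical poses whose tangents are pairwise non-parallel, such that $\xi\cdot\gamma''$ is positive at one of them and negative at another.*

**Proof.** The compact analytic set $\{(s,s'):\tau(s)=\tau(s')\}$ has finitely many isolated points, and $\tau$ has finitely many critical points. Choose $s_0$ that belongs to no isolated pair, such that $\tau(s_0)$ is not a critical value and $\gamma',\gamma'',\gamma'''$ are independent at $s_0$. Whenever $\tau(s)=\tau(s_0)$, the map $\tau$ is then an immersion at $s$ and $s_0$, with the same image germ.

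Choose $\xi_0$ orthogonal to $\gamma'(s_0)$ and $\gamma''(s_0)$, with $\xi_0\cdot\gamma'''(s_0)=1$. Then $\xi_0\cdot\gamma'$ has a zero of order exactly two at every $s$ with $\tau(s)=\tau(s_0)$. No such $s$ maximizes $\xi_0\cdot\gamma$.

Take $\xi=\xi_0-\delta\gamma'(s_0)$ with $\delta>0$ small. The double zero at $s_0$ splits into two simple zeros, with opposite slopes and non-parallel tangents. A maximizer of $\xi\cdot\gamma$ has tangent direction bounded away from $\tau(s_0)$, and supplies the third pose. QED

We turn to the theorem. The quadratic growth of $\log\mathbf E\,e^{\lambda\xi\cdot X}$ in $\lambda$ determines the noise covariance. Cancelling the Gaussian factors gives

$$\prod_qL_{\gamma_q}(\zeta)=e^{c\cdot\zeta}\prod_jL_{\eta_j}(\zeta).$$

Let $\xi$ be a Morse direction for all the loops. By Dirichlet's approximation theorem there are $\lambda_n\to\infty$ along which $e^{i\lambda_n\xi\cdot c}$ and all the phases $e^{i\lambda_n\xi\cdot x_k}$ in (5) tend to $1$. For each loop write $E(w)=\sum_ka_ke^{w\cdot x_k}$, which is not identically zero. Comparing orders of decay, and then limits, gives $P'=P$ and

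$$\prod_qE_{\gamma_q}(w)=e^{c\cdot w}\prod_jE_{\eta_j}(w). \tag{7}$$

It suffices to show that $\gamma=\gamma_1$, with its density $\rho$, is a translate of some $\eta_j$ with its density. We can then cancel their transforms and use induction.

*Step 1: choosing an edge.* Near a direction with a simple maximum, the maximizer sweeps out an open arc $J$ of extreme points of $\operatorname{conv}\gamma$. Since $\gamma$ is twisted and analytic, there are poses $s,s'$ on $J$ with non-parallel tangents whose span contains neither $\gamma''(s)$ nor $\gamma''(s')$. Some direction therefore makes both poses non-degenerate critical poses.

Close to this direction choose an open ball $U$ of directions that are Morse for every loop. Shrink $U$ so that any two chords, and any two tangents of branches, are parallel either everywhere or nowhere on $U$.

Fix $\xi\in U$. The convex hull of the critical images of $\gamma$ is a polytope. It has two vertices on $J$, with non-parallel tangents. Its graph is connected, so it has an edge $[x_1,x_2]$ whose ends have non-parallel tangents. Write $x_i=\gamma(s_i)$, $v=x_1-x_2$ and $f_i=\xi\cdot\gamma''(s_i)$.

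*Step 2: restricting to the edge.* Choose $u\perp v$ that exposes this edge and is orthogonal only to those chords that are parallel to $v$. Substitute $w=ru+zv/|v|^2$ in (7), and keep the leading terms as $r\to+\infty$. From each loop, this keeps the critical images maximizing $u$, and these lie on a line parallel to $v$.

By Lemma 3, among any two of these images one has tangent parallel to $\gamma'(s_1)$ and the other to $\gamma'(s_2)$. So there are at most two. If there are two, the loop is a translate of $t\gamma$ for some $t\neq0$. Parametrize it by the parameter of $\gamma$, and let $\tilde\rho$ be its density in that parameter. By (5), it contributes a zero-free function of $z$ times $1+\beta e^{tz}$, where

$$\beta=\frac{\tilde\rho(s_1)}{\tilde\rho(s_2)}\left|\frac{f_2}{f_1}\right|^{1/2}e^{i\pi\varepsilon\operatorname{sgn}(t)/2},\qquad \varepsilon=\frac{\operatorname{sgn}f_1-\operatorname{sgn}f_2}{2}.$$

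The zeros of this factor are

$$z=-\frac{\log|\beta|}{t}+\frac{i\pi}{|t|}\Big(m-\frac\varepsilon2\Big),\qquad m\text{ odd}.$$

The number $\varepsilon\in\{0,\pm1\}$ is the same for all factors. On each vertical line, a zero nearest the real axis reveals the largest $|t|$ among the factors vanishing on that line. Remove the zeros of that factor and repeat. In this way the product determines the multiset of pairs $(|t|,\ t^{-1}\log|\beta|)$.

The loop $\gamma$ contributes a factor with $t=1$. Hence some $\eta_j$ contributes a factor with

$$t=\pm1,\qquad |\beta_{\eta_j}|^{\,t}=|\beta_\gamma|. \tag{8}$$

There are finitely many choices of loop and branches, and for each choice (8) is an analytic condition on $\xi$. So one choice satisfies (8) throughout $U$. By (3), the pair $(s_1,s_2)$ then ranges over an open set.

*Step 3: the two signs.* If $t=1$, then (8) says that $\tilde\rho/\rho$ takes equal values at $s_1$ and $s_2$. The ratio is therefore constant, and so $\tilde\rho=\rho$, as required.

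Suppose $t=-1$, and put $F=\gamma''/(\rho\tilde\rho)$. Then (8) says that $\xi\cdot F(s_1)=\sigma\,\xi\cdot F(s_2)$ on $U$, with a fixed sign $\sigma$. For given $(s_1,s_2)$, the direction $\xi$ can vary over an open subset of the orthogonal complement of the two tangents. Hence

$$\gamma'(s_1)\wedge\gamma'(s_2)\wedge\big(F(s_1)-\sigma F(s_2)\big)=0$$

on an open set of pairs. By analyticity this holds for all pairs.

It follows that $\xi\cdot F(s)=\sigma\,\xi\cdot F(s')$ for every direction $\xi$ and any two of its critical poses with non-parallel tangents. Apply this to the poses of Lemma 4. The opposite signs force $\sigma=-1$. But three numbers that are pairwise negatives of each other all vanish, a contradiction. QED

## 8 Proof of Theorem 3

Call an entire function on $\mathbf C^p$ **prime** if its zero set is non-empty, irreducible and of multiplicity one. Every effective divisor on $\mathbf C^p$ is the divisor of an entire function. So any splitting of the divisor of $f$ comes from a factorization $f=FG$.

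We first show that primality of limits of translates restricts such factorizations.

**Lemma 5.** *Let $f=FG$ with $F,G$ entire, and let $T_1\supset T_2\supset\cdots$ be non-empty connected subsets of $\mathbf C^p$. Suppose that every sequence $z_n\in T_n$ has a subsequence along which non-zero constant multiples of $f(z_n+\cdot)$ converge locally uniformly to a prime function. Then one of $F,G$ is* **absent** *along $(T_n)$: for every $R$, it has no zero within distance $R$ of $T_n$ once $n$ is large.*

**Proof.** Fix $R$. We claim that, for large $n$, no point of $T_n$ lies within distance $R$ of zeros of both factors. Otherwise we get functions $f_n=F_nG_n$ converging to a prime $f_\infty$, where $F_n$ and $G_n$ both have zeros in a fixed ball.

Pass to a subsequence along which zeros of $F_n$ converge to a point $z$. Choose a closed disc $\Delta$ centred at $z$, in a complex line, with $f_\infty\ne0$ on its boundary. By the argument principle, for large $n$ the function $F_n$ vanishes somewhere on every small translate of $\Delta$. The singular set of $\{f_\infty=0\}$ has codimension at least two, so some such translate misses it. Along a further subsequence, zeros of $F_n$ therefore converge to a regular point of $\{f_\infty=0\}$. The same holds for $G_n$.

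The regular points form a connected manifold on which $df_\infty\ne0$. Join the two points by a path in it. Cover the path by finitely many coordinate polydiscs, in each of which $\{f_\infty=0\}$ is a graph. For large $n$, the zero set of $f_n$ in each polydisc is a connected graph on which $df_n\neq0$, and consecutive graphs meet. A factor vanishing at one point of such a graph vanishes on all of it. So $F_n$ and $G_n$ have a common zero at which $df_n\ne0$. This is impossible, and the claim follows.

By Hurwitz's theorem, there is $R_0$ such that $f$ has a zero within distance $R_0$ of every point of $T_n$ for large $n$. Otherwise some limit would be zero-free.

Take $R\ge R_0$ and $n$ large. The points of $T_n$ at distance at most $R$ from a zero of $F$, and those at distance at most $R$ from a zero of $G$, partition $T_n$ into two relatively closed sets. One of them is empty. Comparison with $R_0$ shows that the same one is empty for every $R$. QED

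**Lemma 6.** *Let $x_1,\dots,x_r\in\mathbf R^p$, $r\ge3$, be distinct, with no three collinear and no four coplanar. If all $c_k\ne0$, then $E(w)=\sum_kc_ke^{w\cdot x_k}$ is prime.*

**Proof.** For $r=3$, an affine change of variables and a zero-free factor reduce $E$ to $1+e^a+e^b$. Its zero set in $\mathbf C^2$ is smooth and covers the twice-punctured line $\{1+\alpha+\beta=0,\ \alpha\beta\ne0\}$. Loops around the two punctures add $2\pi i$ to $a$ and to $b$ respectively. So the cover is connected.

Now let $r\ge4$ and $E=FG$. The two-dimensional faces of $\operatorname{conv}\{x_k\}$ are triangles containing no other $x_k$. If $u$ exposes such a face, Lemma 5 applies to

$$T_n=\{tu+iy:\ t\ge n,\ y\in\mathbf R^p\},$$

since all the limits are sums of three terms. So one factor is absent at each triangle.

For a vertex $x_k$ put $W_k=\{s\in\mathbf R^p:\ s\cdot(x_k-x_l)>M\text{ for all }l\ne k\}$. Take $M$ so large that $E(w)\ne0$ whenever $\operatorname{Re}w\in W_k$, and that $M>1+|\log|c_k/c_l||$ for all $k,l$.

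Consider an edge, say $[x_1,x_2]$. Put $v=x_1-x_2$ and write $w=w'+zv/|v|^2$ with $w'\cdot v=0$. Define the convex sets

$$A=\{s\perp v:\ s\cdot(x_2-x_k)>M'\text{ for all }k>2\},\qquad W_{12}=\{s+av/|v|^2:\ s\in A,\ |a|<M+1\}.$$

For large $M'$, the open set $W_{12}$ meets $W_1$ and $W_2$, and $e^{-w\cdot x_2}E(w)$ is uniformly close to $c_1e^z+c_2$ for $\operatorname{Re}w\in W_{12}$. By Rouché's theorem, the zeros of $E$ there are simple and form disjoint graphs $z=z_m(w')$, $m\in\mathbf Z$. Each $z_m$ is a bounded holomorphic function on the connected set $\{\operatorname{Re}w'\in A\}$. On each graph one factor vanishes identically and the other has no zero.

If $u$ exposes a triangle containing this edge, then $A+tu\subset A$ for $t\ge0$. So each graph passes within a bounded distance of $tu$ as $t\to\infty$. The factor absent at that triangle therefore has no zero over $W_{12}$, and the other factor vanishes on every graph. In particular, triangles sharing an edge have the same absent factor.

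Any two triangles are joined by a chain of triangles sharing edges, and every edge lies in a triangle. So one factor, say $G$, has no zero with real part in the union $W$ of all the vertex and edge regions.

The set $W$ is open and connected. It contains a translate of the open normal cone at each vertex, so its convex hull is $\mathbf R^p$. Bochner's tube theorem [11, Theorem 2.5.10] says that a function holomorphic on $W+i\mathbf R^p$ extends to $\operatorname{conv}W+i\mathbf R^p$. Thus $1/G$ is entire. Since $E$ has zeros, it is prime. QED

**Lemma 7.** *Let $L$ be entire of exponential type with $L(0)\ne0$, and let $D$ be an effective divisor contained in the divisor of $L$. Suppose that $D$ meets the line $\mathbf C\xi$ in finitely many points for each $\xi$ in a non-empty open set $U\subset\mathbf R^p$. Then every component of $D$ is an algebraic hypersurface.*

**Proof.** By Jensen's formula, $D$ has order at most one. By Lelong's theorem on canonical products [17, Chapter 3], such a divisor is the divisor of an entire function $G$ of order at most one. Let $z_j(\zeta)$ be the zeros of $z\mapsto G(z\zeta)$. Hadamard's factorization shows that, for $k\ge2$,

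$$\sigma_k(\zeta)=\sum_jz_j(\zeta)^{-k}$$

is $-k$ times the term of degree $k$ in the Taylor series of $\log G$. So $\sigma_k$ is a homogeneous polynomial of degree $k$.

For some $n$, the set of $\xi\in U$ giving at most $n$ zeros is not a null set. On that set the matrix $(\sigma_{k+l})_{k,l\ge1}$ has rank at most $n$. Its minors of order $n+1$ therefore vanish identically. Hence there are polynomials $b_1,\dots,b_{n+1}$, not all zero, with

$$\sum_lb_l\,\sigma_{k+l}=0\qquad\text{for all }k\ge1.$$

Taking homogeneous components, we may assume that the non-zero $b_l$ are homogeneous with $l+\deg b_l$ independent of $l$. In particular $\sum_lb_l\not\equiv0$.

Fix $\zeta$ and put $\beta_j=\sum_lb_l(\zeta)z_j^{-l}$. The meromorphic function $\sum_j\beta_j/(z_j-t)$ has zero Taylor series at $t=0$. So all its residues vanish, and every $\beta_j=0$. If $G(\zeta)=0$, then $1$ is among the $z_j$, whence $\sum_lb_l(\zeta)=0$. Thus each component of $D$ is a component of an algebraic hypersurface. QED

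**Lemma 8.** *Under* **[C2]**, *the Laplace transform $L$ of a part vanishes on no algebraic hypersurface.*

**Proof.** Suppose $L$ vanishes on $\{Q=0\}$, where $Q$ has degree $m\geq1$ and leading form $Q_m$. This form has a zero $\zeta_0\ne0$ in $\Pi+i\Pi$.

If $\zeta_0$ is a multiple of a real vector, **[C2]** lets us rescale it to a real direction with a simple maximum. Otherwise its real and imaginary parts span $\Pi$, and we rescale it so that $\operatorname{Re}\zeta_0$ has its simple maximum at $\theta_0$. In both cases, $\operatorname{Re}\zeta_0\cdot\psi$ has a simple maximum at a pose that is critical for $\zeta_0\cdot\psi$.

Since $t^{-m}Q(t\zeta)\to Q_m(\zeta)$ as $t\to+\infty$, Hurwitz's theorem gives $\zeta_t\to\zeta_0$ with $Q(t\zeta_t)=0$. Thus $L(t\zeta_t)=0$.

Take analytic coordinates $y$ centred at the maximizing pose. The Hessian $B$ of $\zeta_0\cdot\psi$ has negative definite real part. So $\zeta_t\cdot\psi$ has a complex critical point $y_t\to0$. By analyticity we may deform the domain of integration by $y\mapsto y+\chi(y)y_t$, where $\chi$ is a cutoff equal to $1$ near $0$.

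On the new domain, for large $t$, the real part of $\zeta_t\cdot(\psi-\psi(y_t))$ is at most $-c|y|^2$ near $0$ and at most $-c$ elsewhere, with $c>0$ fixed. Rescaling $y$ by $t^{-1/2}$ and using dominated convergence gives

$$t^{d/2}e^{-t\zeta_t\cdot\psi(y_t)}L(t\zeta_t)\longrightarrow\rho(0)\int_{\mathbf R^d}e^{y\cdot By/2}\,dy\ne0.$$

This contradicts $L(t\zeta_t)=0$. QED

*Proof of (a).* Condition **[C1]** is open in $\xi$. The critical values have the critical images as their gradients, so no two of them agree on an open set. Choose a closed ball $U$ of directions obeying **[C1]** and having distinct critical values. Put

$$T_n=\{i\lambda\xi:\ \lambda\ge n,\ \xi\in U\}.$$

By (5) and Lemma 6, the function $L$ satisfies the hypothesis of Lemma 5. In particular it has zeros.

We next show that, for each $\xi\in U$, the zeros of $z\mapsto L(z\xi)$ have bounded real part. Subtract a constant so that $f=\xi\cdot\psi$ has maximum $0$. Use a cutoff near the maximizer to split $\mathbf E\,e^{zf}$ into two integrals, and let $z=a+ib$ with $a\ge0$.

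By the Morse lemma, the integral near the maximizer is $z^{-d/2}(c+O(1/|z|))$ with $c>0$, uniformly in this half-plane. On the support of the other integrand, $f\le-\delta<0$. Stationary phase in $b$, with $e^{af}$ included in the amplitude, bounds that integral by

$$C(1+|b|)^{-d/2}(1+a)^{C}e^{-\delta a}\le C'|z|^{-d/2}e^{-\delta a/2}.$$

So there are no zeros for large $a$. The same argument at the minimum handles large negative $a$.

Let $V$ be an irreducible component of the zero set of $L$. The divisor of $L$ is invariant under conjugation. Split it as $D_1+D_2$, where $D_1$ is $V\cup\overline V$ with multiplicity one. By Lemma 5, one of $D_1,D_2$ is absent along $(T_n)$. By conjugation it is also absent along $(-T_n)$.

The bound on real parts now shows that this divisor meets each line $\mathbf C\xi$, $\xi\in U$, in finitely many points. By Lemmas 7 and 8 it is empty. Since $D_1$ is not empty, $D_2$ is.

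*Proof of (b).* For real $s$, independence gives $L_Y(s)L_Z(s)=L_X(s)<\infty$. So $L_Y$ and $L_Z$ are entire, with product $L_X$.

Let $L_q$ be the transform of the $q$-th part. The divisor of $L_X$ is the sum of the divisors of the $L_q$. By (a), any two of these are equal or have no common component. The divisor of $L_Y$ is invariant under conjugation, so it contains $V$ and $\overline V$ equally often. Hence, for some set $S$ and entire $g$ with $g(0)=0$,

$$L_Y=e^{g}\prod_{q\in S}L_q .$$

Jensen's inequality gives $L_Z(s)\ge e^{s\cdot\mathbf EZ}$. Therefore

$$|L_Y(\zeta)|\le L_Y(\operatorname{Re}\zeta)\le\exp\big(C+C|\zeta|^2\big).$$

By Hadamard's theorem, $g$ is a polynomial of degree at most two on every complex line through $0$, and hence on $\mathbf C^p$. It is real on $\mathbf R^p$. Moreover $g(s)\ge-C|s|$, because $L_Y(s)\ge e^{s\cdot\mathbf EY}$ and the parts are bounded. So its quadratic term is positive semidefinite, and $e^g$ is the transform of a Gaussian law. The same argument applies to $Z$ with the complement of $S$. QED

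## 9 Verification of the Conditions

*Finitely many poses.* Section 8 allows $d=0$, where every pose counts as a non-degenerate critical pose. Take a part with at least three linearly independent articulations, as in a separable family. Condition **[C1]** holds. There is a linear map to a plane sending three articulations to the vertices of a triangle and the rest to its interior. A triangle has no parallel sides, so **[C2]** holds too. Pan and Doshi-Velez [21] observed that the theorem of [5] also needs at least three articulations.

*An explicit loop.* Let

$$\gamma(s)=(2\cos s+\cos2s,\ \ 2\sin s-\sin2s,\ \ \cos3s+\sin3s),$$

shifted into the positive orthant if desired. The first coordinate has the four non-degenerate critical poses $0,\pm2\pi/3,\pi$. Their images form a tetrahedron, which gives **[C1]**.

Let $\Pi$ be the plane of the first two coordinates, and let $\theta_0=0$. The projection of $\gamma$ is a deltoid, whose convex hull is the triangle of its cusps. Every direction in $\Pi$ has a simple maximum at a cusp, except for the three outer normals to the sides. No two of these are opposite, which gives **[C2]**. Both conditions survive injective affine maps, so Theorem 3 applies to any number of such copies of this loop.

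*Typical parts.*

**Lemma 9.** *Let $\Theta$ be a compact connected analytic manifold without boundary, of dimension $1\le d\le p-2$. The analytic immersions $\Theta\to\mathbf R^p$ obeying* **[C1]** *and* **[C2]** *are open and dense among analytic immersions in the $C^2$ topology.*

**Proof.** Analytic maps are dense among smooth ones, so it suffices to show that each condition is open and dense among smooth immersions.

Non-degenerate critical points and simple extrema are stable under perturbation. This makes **[C1]** open. For **[C2]**, the normal space of a nearby immersion at $\theta_0$ contains a plane close to $\Pi$, and the unit circle of $\Pi$ is compact. So **[C2]** is open too.

For density of **[C1]**, first perturb $\psi$ so that it lies in no hyperplane. By a theorem of Chern and Lashof [3], an immersion whose Morse height functions all have exactly two critical points lies in an affine space of dimension $d+1$. So some Morse direction $\xi$ has at least three. Perturb $\psi$ to make the critical values distinct. Then perturb it orthogonally to $\xi$ to put the critical images in general position.

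For density of **[C2]**, choose a direction $\xi$ with a simple maximum at $\theta_0$. Choose a plane $\Pi$ containing $\xi$ in the normal space at $\theta_0$. Perturb the component $f$ of $\psi$ in $\Pi$, subject to $df(\theta_0)=0$.

A non-simple extremum in a given direction requires a degenerate critical pose, or two critical poses of equal height. The first event imposes $d+1$ conditions on the jet of $f$, with $d$ free parameters for the pose. The second imposes $2d+1$ conditions, with $2d$ free parameters. If one of the poses is $\theta_0$, both counts drop by $d$.

Failure at both the maximum and the minimum requires two such events at disjoint sets of poses. The conditions then outnumber the parameters by two, and the choice of a unit direction in $\Pi$ adds only one parameter. Jets at distinct poses can be varied independently, so by parametric transversality a generic small perturbation has no such direction. QED

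## References

[1] S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *Proceedings of STOC*, 2012.

[2] G. Bianchi. The covariogram and Fourier–Laplace transform in $\mathbb C^n$. arXiv:1312.7816.

[3] S. S. Chern and R. K. Lashof. On the total curvature of immersed manifolds. *American Journal of Mathematics*, 79, 1957.

[4] M. Craig. Minimum-volume transforms for remotely sensed data. *IEEE Transactions on Geoscience and Remote Sensing*, 32, 1994.

[5] D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In *Advances in Neural Information Processing Systems 16*, 2004.

[6] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 2004.

[7] X. Fu, K. Huang, and N. D. Sidiropoulos. On identifiability of nonnegative matrix factorization. arXiv:1709.00614.

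[8] S. Gao. Absolute irreducibility of polynomials via Newton polytopes. *Journal of Algebra*, 237, 2001.

[9] P. A. Griffiths. Variations on a theorem of Abel. *Inventiones Mathematicae*, 35, 1976.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[11] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, third edition. North-Holland, 1990.

[12] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 12, 1999.

[13] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[14] T. Kobayashi. Asymptotic behaviour of the null variety for a convex domain in a non-positively curved space form. *Journal of the Faculty of Science, University of Tokyo, Section IA*, 36, 1989.

[15] S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. In *Advances in Neural Information Processing Systems 36*, 2023.

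[16] D. Lee and S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 401, 1999.

[17] P. Lelong and L. Gruman. *Entire Functions of Several Complex Variables*. Springer, 1986.

[18] Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

[19] J. B. Little. Translation manifolds and the converse of Abel's theorem. *Compositio Mathematica*, 49, 1983.

[20] I. Manring and K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

[21] W. Pan and F. Doshi-Velez. A characterization of the non-uniqueness of nonnegative matrix factorizations. arXiv:1604.00653.

[22] J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

[23] J. L. C. Sanz and T. S. Huang. Phase reconstruction from magnitude of band-limited multidimensional signals. *Journal of Mathematical Analysis and Applications*, 104, 1984.

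[24] G. C. Shephard. Decomposable convex polyhedra. *Mathematika*, 10, 1963.

[25] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709.
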